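# Talagrand's $T_2$-inequality and concentration for Gibbs sampling under $W_1$-Dobrushin conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Gibbs measure with finite second moment whose one-site conditional laws all satisfy the transport inequality $T_2(c)$. Assume that the row and column sums of its classical Dobrushin matrix, the one defined by the $L^1$-Wasserstein distance, are at most $r<1$. We prove that the measure satisfies $T_2(Kc)$ for the $d_{l_2}$-metric, with $K$ depending only on $r$. We also obtain Gaussian concentration, at a dimension-free speed, for the empirical means of $d_{l_2}$-Lipschitz observables along the systematic scan Gibbs sampler. Nothing is assumed on the $L^2$-Wasserstein interdependence coefficients. The analogous implication for the logarithmic Sobolev inequality is false.

## 1 Introduction

Let $\mu$ be a Gibbs measure on a product space $E^N$, and let $\mu_i(\cdot|x)$ be the conditional law of the $i$-th coordinate given the others. The Gibbs sampler with systematic scan is the Markov chain $(Z_k)$ whose steps, called sweeps, resample the coordinates $1,\dots,N$ in turn from these laws. We look for bounds on
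$$\mathbb P\Big(\frac1n\sum_{k=1}^n f(Z_k)-\mu(f)\ge t\Big)$$
whose speed does not deteriorate with $N$.

Dependence between sites is classically measured by Dobrushin's matrix $C^{(1)}$ [4]. Its entries are the Lipschitz constants of $x^j\mapsto\mu_i(\cdot|x)$ for the distance $W_1$. Under conditions on $C^{(1)}$, Wu [20] proved Poincaré and $T_1$ inequalities for $\mu$, and Wang and Wu [19] proved concentration for the sampler in the $d_{l_1}$-metric.

Dimension-free results for the $d_{l_2}$-metric rest on the inequality $T_2$, and their proofs use the larger matrix $C^{(2)}$ defined with $W_2$. Marton [10] proved $T_2$ for $\mu$ under a $W_2$-contractivity condition, which holds when $\|C^{(2)}\|_2<1$. Wang [18] proved dimension-free concentration for the sampler when $\|C^{(2)}\|_1\|C^{(2)}\|_\infty<1/2$, and presents the change of coefficients as a technical necessity.

We ask whether this change is needed. Does $T_2$ pass from the conditional laws to $\mu$, and yield concentration for the sampler, under a condition on $C^{(1)}$ alone? We show that it does when the row and column sums of $C^{(1)}$ are at most $r<1$, with a constant depending only on $r$. When $C^{(1)}$ is symmetric, this is exactly Dobrushin's uniqueness condition. The entries of $C^{(2)}$ may be arbitrarily large.

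To our knowledge the result is new already for $N=2$. It then says that a reversible kernel with positive coarse Ricci curvature [12] and with $T_2(c)$ transition laws has an invariant law satisfying $T_2$. The corresponding consequence of the tensorization theorem of Djellout, Guillin and Wu [3] needs contraction in $W_2$.

Other available results have stronger hypotheses or different conclusions.

- The logarithmic Sobolev criteria of Zegarlinski [21] and Otto–Reznikoff [13] give $T_2$ through [14], but require gradient or mixed Hessian bounds.
- The entropy contraction theorems of Caputo, Münch and Salez [1, 2] require a $W_\infty$ bound.
- In the total variation setting, Paulin [15] proved the convex distance inequality, and Külske [9] proved Gaussian bounds in terms of the sum of the squared one-site oscillations.
- Pedrotti [16] treats Wasserstein bounds with an additive error and obtains defective inequalities.

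Our method is to replace relative entropy by its infimal convolution with a transport cost having a linear and a quadratic part. We prove that a bounded number of sweeps halves this functional. The proof combines a new one-site coupling with a comparison between scales that uses time reversal.

Section 2 fixes the notation. The results are stated in Section 3 and proved in Section 4.

## 2 Some preliminaries

### 2.1 Transport inequalities

Let $E$ be a Polish space and $d$ a lower semicontinuous metric on $E$. On $E^N$ put
$$d_{l_p}(x,y)=\Big(\sum_{i=1}^N d^p(x^i,y^i)\Big)^{1/p},\qquad p=1,2.$$
We write $W_p$ for the $L^p$-Wasserstein distance, relative to $d$ on $E$ and to $d_{l_2}$ on $E^N$. Relative entropy is denoted by $H$. A probability measure $p$ belongs to $T_2(c)$ if
$$W_2^2(q,p)\le 2c\,H(q|p)\quad\text{for every probability measure } q .$$

We use the following standard facts.

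- For a nonnegative lower semicontinuous cost, optimal couplings exist and the optimal cost is weakly lower semicontinuous in the marginals. Couplings with a common marginal can be glued. See [17].
- Relative entropy is convex, obeys the chain rule and decreases under measurable maps. The sublevel sets of $H(\cdot|p)$ are weakly compact.
- Whenever we choose a coupling depending on parameters, the requirements define a Borel set. The choice can therefore be made universally measurable, by the Jankov–von Neumann theorem [8, Theorem 18.1].

All functions are Borel. If $\gamma$ is a law on $E^N\times E^N$, its marginals are denoted by $\gamma_0$ and $\gamma_1$.

### 2.2 Gibbs sampling

Fix Borel kernels $\mu_i(\cdot|x)$, defined for all $x\in E^N$ and not depending on $x^i$, which are versions of the conditional laws of $\mu$. Throughout, $\mu$ and all the $\mu_i(\cdot|x)$ have finite second moments.

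Let $P$ be the kernel of one sweep in the order $1,\dots,N$, and $P^*$ that of one sweep in the opposite order. Each one-site update is $\mu$-reversible. Hence exchanging the two coordinates maps $\mu\otimes P^m$ to $\mu\otimes (P^*)^m$. The law of $(Z_0,\dots,Z_n)$ is denoted by $\mathbb P_\nu$ when $Z_0\sim\nu$, and by $\mathbb P_x$ when $Z_0=x$.

The matrices $C^{(p)}$, $p=1,2$, have entries
$$c^{(p)}_{ij}=\sup_{x=y\text{ off }j,\ x^j\ne y^j}\frac{W_p(\mu_i(\cdot|x),\mu_i(\cdot|y))}{d(x^j,y^j)}.$$
We abbreviate $C=(c_{ij})=C^{(1)}$. The triangle inequality gives
$$W_1(\mu_i(\cdot|x),\mu_i(\cdot|y))\le\sum_j c_{ij}\,d(x^j,y^j).\tag{2.1}$$
The symbol $\|\cdot\|_p$ denotes the $l_p$ norm of a vector or the corresponding operator norm of a matrix.

## 3 Main results

We work under two hypotheses.

**(D)** The series $D=\sum_{k\ge0}C^k$ converges, and $\max(\|D\|_1,\|D\|_2)\le\Lambda$.

**(T)** For some $c>0$, $\mu_i(\cdot|x)\in T_2(c)$ for all $i$ and $x$.

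If the row and column sums of $C$ are at most $r<1$, then $\|C\|_2\le r$ by interpolation. In that case (D) holds with $\Lambda=1/(1-r)$.

**Theorem 3.1.** *Assume (D) and (T). There is a constant $K$, depending only on $\Lambda$, with the following properties.*

*(a) $\mu\in T_2(Kc)$ on $(E^N,d_{l_2})$.*

*(b) For every $n\ge1$ and every law $\mathbb Q$ on $(E^N)^{n+1}$, with marginals $\nu_0,\dots,\nu_n$,*
$$\sum_{k=0}^nW_2^2(\nu_k,\mu)\le 2Kc\,H(\mathbb Q|\mathbb P_\mu).$$

*(c) If $f$ is $\alpha$-Lipschitz for $d_{l_2}$, then for all $x\in E^N$, $n\ge1$ and $t>0$,*
$$\mathbb P_x\Big(\frac1n\sum_{k=1}^nf(Z_k)-\mu(f)\ge\frac{M_x}{n}+t\Big)\le\exp\Big(-\frac{nt^2}{2Kc\alpha^2}\Big),$$
*where*
$$M_x=K\alpha\Big(cN+\int d_{l_2}^2(x,y)\,\mu(dy)\Big)^{1/2}.$$

Theorem 3.1 comes from a contraction property. For $0<s\le1$, let $\mathcal T_s$ be the optimal transport cost associated with
$$\omega_s(x,y)=s^2\,\frac{d_{l_1}(x,y)}{\sqrt{2c}}+s^6\,\frac{d^2_{l_2}(x,y)}{2c},$$
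and define
$$F_s(\nu)=\min_{\nu'}\big\{\mathcal T_s(\nu,\nu')+H(\nu'|\mu)\big\}.$$

**Theorem 3.2.** *Assume (D) and (T). There are $s\in(0,1)$ and an integer $m\ge1$, depending only on $\Lambda$, such that every law $\gamma$ on $E^N\times E^N$ satisfies*
$$F_s(\gamma_1)\le\tfrac12F_s(\gamma_0)+2H(\gamma|\gamma_0\otimes P^m).\tag{3.1}$$
*In particular $F_s(\nu P^m)\le\frac12F_s(\nu)$ for every $\nu$.*

**Corollary 3.3.** *Let $R$ be a Markov kernel on $E$, reversible with respect to a probability measure $\beta$. Assume that $\beta$ and the $R(x,\cdot)$ have finite second moments, and that for some $r<1$ and all $x,y$,*
$$R(x,\cdot)\in T_2(c),\qquad W_1(R(x,\cdot),R(y,\cdot))\le r\,d(x,y).\tag{3.2}$$
*Then $\beta\in T_2(Kc)$, with $K$ depending only on $r$.*

The next statement shows that Theorem 3.1 cannot be reduced to the $C^{(2)}$ criteria or to a logarithmic Sobolev inequality. It also shows that Corollary 3.3 needs reversibility.

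**Proposition 3.4.** *Let $r\in(0,1)$ and $M<\infty$. In (a) and (b), $N=2$ and $E$ is a compact interval.*

*(a) There is a measure $\mu$ with smooth positive density that satisfies (T) with $c=1/2$, and for which $c^{(1)}_{12}=c^{(1)}_{21}\le r$ and $c^{(2)}_{12}=c^{(2)}_{21}\ge M$.*

*(b) There is a measure $\mu$ with smooth positive density and $c^{(1)}_{12}=c^{(1)}_{21}\le r$, whose conditional laws satisfy $\operatorname{Ent}(f^2)\le2\,\mathbb E|f'|^2$, but for which the inequality $\operatorname{Ent}_\mu(f^2)\le 2M\mu(|\nabla f|^2)$ fails.*

*(c) There is a non-reversible kernel on $[0,1]^2$ satisfying (3.2) with $c=1/4$, whose invariant law is not in $T_2(M)$.*

**Remark 3.5.** Suppose that all row and column sums of $C^{(1)}$ are equal, as for a translation invariant system on a discrete torus. Then $\|C^{(1)}\|_1=\|C^{(1)}\|_2\le\|C^{(2)}\|_2$. In this class our hypothesis is therefore strictly weaker than $\|C^{(2)}\|_2<1$, by Proposition 3.4(a).

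For general systems, (D) includes an $l_1$ bound that [10, 18] do not need. We do not know whether either norm can be dropped from (D).

**Remark 3.6.** Part (c) of Theorem 3.1 has the same form as [18, Theorem 3.1(c)]: the dimension enters only through the bias $M_x/n$. It gives speed $n/l$ for $f(x)=\sum_{i\le l}g(x^i)$ with $g$ Lipschitz, and speed $n$ for $f(x)=\max_i g(x^i)$.

Our constant $K$ is very large, whereas the constant in [18] is exact for product Gaussian measures. Also, part (b) controls only the one-time marginals. We do not claim the $T_2$-inequality for the whole trajectory, which [18] obtains from $C^{(2)}$.

**Remark 3.7.** Let $\mu$ have density proportional to $\exp(-\sum_iU(x^i)+\sum_{i<j}J_{ij}x^ix^j)$ on $\mathbb R^N$, where $J$ is symmetric with zero diagonal. The conditional laws belong to the stochastically increasing family $p_h(dy)\propto e^{hy-U(y)}dy$. Hence $c_{ij}\le\sigma^2|J_{ij}|$, where $\sigma^2=\sup_h\operatorname{Var}(p_h)$. If all the $p_h$ lie in $T_2(c)$, Theorem 3.1 applies as soon as $\sigma^2\max_i\sum_j|J_{ij}|<1$. This smallness condition does not involve $c$.

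## 4 Proofs of the main results

In Sections 4.1–4.3 we divide $d$ by $\sqrt{2c}$, which leaves $C$ unchanged. Thus $c=1/2$, the conditional laws satisfy $W_2^2\le H$, and $\omega_s=s^2d_{l_1}+s^6d_{l_2}^2$.

The letter $A$ denotes a constant that may change from line to line. It depends only on $\delta$ in Lemma 4.1, and only on $\Lambda$ afterwards.

### 4.1 Construction of the coupling

The first lemma transfers a perturbation of one conditional law to another. The transfer increases the entropy only slightly, and it controls two moments of the displacement at once.

**Lemma 4.1.** *For each $\delta\in(0,1]$ there is $A\ge 2$ such that the following holds for $0<s\le1/A$. Let $p,p'\in T_2(1/2)$ with $W_1(p,p')\le a<\infty$, and let $h=H(q|p)<\infty$. There are random variables $Y\sim q$ and $Y'\sim q'$, for some law $q'$, such that*
$$H(q'|p')\le(1+As)h+As^3a,\tag{4.1}$$
$$\mathbb E\,d(Y,Y')\le(1+\delta)a+As^{-1}h,\tag{4.2}$$
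$$\mathbb E\,d^2(Y,Y')\le(1+\delta)^2a^2+As^{-3}(a+h).\tag{4.3}$$

*Proof.* Put $u=1+\delta/2$, $z=h+s^3a$ and $\ell(t)=t\log t-t+1$. Let $\pi$ be a $W_1$-optimal coupling of $p$ and $p'$. Regard $f=dq/dp$ as a function of the first coordinate, so that $\int\ell(f)\,d\pi=h$. Define
$$G=\{d\le s^{-3}\},\quad b=\pi(G^c),\quad g_0=\min(f,u)1_G,\quad \rho=f-g_0,\quad\varepsilon=\int\rho\,d\pi .$$
Then $b\le s^3a$ and $0\le\rho\le(f-u)_++u1_{G^c}$. For $t\ge0$ we have
$$(t-u)_+\log(e+t)\le A\ell(t),\qquad \log(e+t)\le A(1+\ell(t)).$$
Hence there is $A_0=A_0(\delta)\ge1$ such that
$$\varepsilon\le\int\rho\log(e+f)\,d\pi\le A_0z.\tag{4.4}$$

*Case 1: $A_0z>s$.* The set $\{d\le ua\}$ has $\pi$-measure at least $1-1/u$. Condition $\pi$ on this set. The two resulting marginals are within $W_2$-distance $ua$ of each other. Their entropies relative to $p$ and $p'$ are at most $\log\frac u{u-1}$. The triangle inequality and $T_2(1/2)$ give
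$$W_2(q,p')\le\sqrt h+ua+2\sqrt{\log\tfrac u{u-1}}\le ua+A\sqrt{1+h}.$$
In the present case,
$$\sqrt{1+h}\le1+h\le(A_0+1)z/s=(A_0+1)(s^{-1}h+s^2a).$$
Take $q'=p'$ and a $W_2$-optimal coupling. Then (4.1) is trivial. Since $u<1+\delta$, (4.2) and (4.3) hold for small $s$.

*Case 2: $A_0z\le s$.* Now $\varepsilon\le s$ and $b\le s\le 1/2$. We keep the part $g_0\pi$ of $f\pi$, and spread the remainder $\rho\pi$ thinly over $G$.

Let $p_G$ be the first marginal of $\pi_G=\pi(\cdot|G)$. Then $H(p_G|p)\le-\log(1-b)\le2b$. Let $q_*$ be the first marginal of the probability measure $(1-\varepsilon/s+\rho/s)\pi$. If $x\ge0$ and $0\le w\le1+x$, then $w\log w\le x+x\log(1+x)$. Applying this with $x=\rho/s$ and using (4.4), we get
$$sH(q_*|p)\le\int\rho\,\big(1+\log(1/s)+\log(e+f)\big)\,d\pi\le Az/s.$$
Consequently
$$sW_2^2(q_*,p_G)\le2sH(q_*|p)+2sH(p_G|p)\le Az/s.\tag{4.5}$$

Define a kernel $L(y,d\tilde y,dy')$ in two steps. First move $y$ to $\tilde y$ by a $W_2$-optimal plan from $q_*$ to $p_G$. Then draw $y'$ from the conditional law under $\pi_G$ given the first coordinate $\tilde y$. Thus $q_*L=\pi_G$.

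The first marginal $\sigma$ of $\rho\pi$ satisfies $\sigma\le sq_*$. Therefore
$$\sigma L=g_1\pi,\qquad 0\le g_1\le2s1_G,\qquad\int g_1\,d\pi=\varepsilon.$$
Let $(Y,\tilde Y,Y')$ have the law
$$g_0(y,y')\,\pi(dy,dy')\,\delta_y(d\tilde y)+\sigma(dy)\,L(y,d\tilde y,dy').$$
Then $Y\sim q$, and $(\tilde Y,Y')\sim g\pi$ with $g=g_0+g_1\le(u+2s)1_G$. It follows that
$$\mathbb E\,d(\tilde Y,Y')\le(u+2s)a,\qquad\mathbb E\,d^2(\tilde Y,Y')\le s^{-3}(u+2s)a.$$
Moreover $\mathbb P(Y\ne\tilde Y)\le\varepsilon$. By (4.5) and $\sigma\le sq_*$, we have $\mathbb E\,d^2(Y,\tilde Y)\le Az/s$, and hence also
$$\mathbb E\,d(Y,\tilde Y)\le\varepsilon+\mathbb E\,d^2(Y,\tilde Y)\le Az/s.$$
These bounds prove (4.2) and (4.3) for small $s$.

For the entropy, the identity $\ell'=\log$ gives
$$\ell(g)\le\ell(g_0)+g_1\log(u+2s),\qquad\ell(g_0)\le\ell(f)-(f-u)_+\log u+1_{G^c}.$$
Since $\int(f-u)_+\,d\pi\ge\varepsilon-ub$ and $u\log u\le1$,
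$$H(q'|p')\le\int\ell(g)\,d\pi\le h+2b+\varepsilon\log(1+2s/u)\le h+2s^3a+2A_0sz .$$
This is (4.1). ∎

We now insert Lemma 4.1 in the sequential coupling of Marton, as used in [3, 18].

**Lemma 4.2.** *There are $\theta\in(0,1)$ and $B\ge1$, depending only on $\Lambda$, with the following property. Let $0<s\le1/B$, $k\ge0$ and $R\in\{P,P^*\}$. Let $\gamma$ and $\nu$ be laws such that $J=H(\gamma|\gamma_0\otimes R^k)$ and $\mathcal T_s(\gamma_0,\nu)$ are finite. Then there is a law $\gamma'$ with $\gamma'_0=\nu$ and*
$$H(\gamma'|\nu\otimes R^k)+\mathcal T_s(\gamma_1,\gamma'_1)\le(1+Bs)J+B(\theta^k+s)\,\mathcal T_s(\gamma_0,\nu).\tag{4.6}$$

*Proof.* Relabelling the sites preserves (D), so we may take $R=P$. Define $\tau$, $\delta$ and $\theta$ by
$$\tau=(1+\delta)^2=1+\frac1{2\Lambda},\qquad\theta=\frac1{1+\delta}.$$
For $v,w\in[0,\infty)^N$ and $p=1,2$,
$$v\le w+\tau Cv\quad\Longrightarrow\quad\|v\|_p\le2\Lambda\|w\|_p.\tag{4.7}$$
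Indeed, multiply $(I-C)v\le w+(\tau-1)Cv$ by the nonnegative matrix $D$. As $DC\le D$ entrywise, we get $v\le Dw+\frac1{2\Lambda}Dv$.

*The coupling.* Tilt the law of $(Z_0,\dots,Z_k)$ under $\mathbb P_{\gamma_0}$ by the density $\frac{d\gamma}{d(\gamma_0\otimes P^k)}(Z_0,Z_k)$. Let $(X_0,\dots,X_k)$ have the tilted law, so that $(X_0,X_k)\sim\gamma$.

Reveal $X_0$, and then the variables $X_l^i$ in the order of the updates. Let $q_{l,i}$ be the conditional law of $X_l^i$ given the earlier variables. Let $p_{l,i}$ be $\mu_i$ evaluated at the current configuration, and put $h_{l,i}=H(q_{l,i}|p_{l,i})$. By the chain rule, $\sum_{l,i}\mathbb Eh_{l,i}=J$.

We build $X$ together with a second process $X'$, and write $e_{l,j}=d(X_l^j,X_l'^j)$. Start from a $\mathcal T_s$-optimal coupling $(X_0,X_0')$ of $\gamma_0$ and $\nu$. Given the joint past, draw $(X_l^i,X_l'^i)$ by Lemma 4.1. In that lemma take $q=q_{l,i}$ and $p=p_{l,i}$, let $p'$ be $\mu_i$ evaluated at the current configuration of $X'$, and set
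$$a=a_{l,i}=\sum_{j<i}c_{ij}e_{l,j}+\sum_{j>i}c_{ij}e_{l-1,j}.$$
This choice is admissible by (2.1), and $X$ keeps its prescribed law.

Let $\gamma'$ be the law of $(X'_0,X'_k)$. Put $I_p=\sum_j\mathbb Ee_{0,j}^p$, so that $\mathcal T_s(\gamma_0,\nu)=s^2I_1+s^6I_2$. By induction, all the $e_{l,j}$ have finite second moments.

*First moments.* For $\vartheta\in\{\theta,1\}$ let $v_j=\sum_{l=0}^k\vartheta^{k-l}\mathbb Ee_{l,j}$. Then
$$\sum_{l=1}^k\vartheta^{k-l}\mathbb Ea_{l,i}\le\theta^{-1}(Cv)_i .$$
So (4.2) gives $v\le w+\tau Cv$, with $w_i=\vartheta^k\mathbb Ee_{0,i}+As^{-1}\sum_l\mathbb Eh_{l,i}$. Apply (4.7), first with $\vartheta=\theta$ and then with $\vartheta=1$. Since $\|C\|_1\le\Lambda$, we obtain
$$\sum_j\mathbb Ee_{k,j}\le A(\theta^kI_1+s^{-1}J),\qquad\sum_{l,i}\mathbb Ea_{l,i}\le A(I_1+s^{-1}J).\tag{4.8}$$

*Second moments.* Now let $v_j^2=\sum_{l=0}^k\theta^{2(k-l)}\mathbb Ee_{l,j}^2$. Minkowski's inequality gives
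$$\Big(\sum_{l=1}^k\theta^{2(k-l)}\mathbb Ea_{l,i}^2\Big)^{1/2}\le\theta^{-1}(Cv)_i .$$
So (4.3) gives $v\le w+\tau Cv$, with $w_i^2=\theta^{2k}\mathbb Ee_{0,i}^2+As^{-3}\sum_l\mathbb E(a_{l,i}+h_{l,i})$. By (4.7) and (4.8),
$$\sum_j\mathbb Ee_{k,j}^2\le A(\theta^{2k}I_2+s^{-3}I_1+s^{-4}J).\tag{4.9}$$

*Entropy.* At each update, $p'$ depends only on the past of $X'$. The conditional law of $X_l'^i$ given that past is a conditional average of the laws $q'$. The chain rule, convexity, (4.1) and (4.8) therefore yield
$$H(\gamma'|\nu\otimes P^k)\le(1+As)J+As^3(I_1+s^{-1}J).$$
Add $s^2$ times the first bound in (4.8) and $s^6$ times (4.9). The result is (4.6). ∎

### 4.2 Proof of Theorem 3.2

We need a rough estimate, whose constant may depend on $N$. It follows from the usual Dobrushin argument; compare [20].

**Lemma 4.3.** *There is $B_\mu<\infty$ such that $F_s(\nu)\le B_\mu s^2(H(\nu|\mu)+1)$ for all $\nu$ and all $s\le1$.*

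*Proof.* Let $w=D\mathbf 1$, so that $Cw=w-\mathbf 1$. For a bounded Lipschitz function $f$, let $L_j(f)$ be its Lipschitz constant in the $j$-th variable, and put $\|f\|_w=\sum_jw_jL_j(f)$.

Let $\mu_if$ be the function obtained by integrating out $x^i$ against $\mu_i(\cdot|x)$. Then $L_i(\mu_if)=0$ and $L_j(\mu_if)\le L_j(f)+c_{ij}L_i(f)$. Hence
$$\|\mu_if\|_w\le\|f\|_w-L_i(f).$$
The variational formula for entropy and the inequality $W_1\le\sqrt H$ give
$$\mu(e^f)\le e^{L_i(f)^2/4}\,\mu(e^{\mu_if}).$$

Iterate, always choosing a site with the largest current Lipschitz constant. The chosen constants have sum at most $\|f\|_w$, so they tend to zero. The iterates are uniformly bounded and have mean $\mu(f)$, so they converge pointwise to $\mu(f)$. Therefore
$$\mu(e^f)\le\exp\big(\mu(f)+\|f\|_w^2/4\big).$$

Apply this to multiples of truncations of $d_{l_1}(x_0,\cdot)$, for a fixed point $x_0$. It follows that $\exp(\epsilon\, d_{l_1}^2(x_0,\cdot))$ is $\mu$-integrable for some $\epsilon>0$. By the entropy inequality, $\int d_{l_1}^2(x_0,\cdot)\,d\nu$ is at most a constant times $H(\nu|\mu)+1$. To conclude, use $F_s(\nu)\le\mathcal T_s(\nu,\mu)$ and the independent coupling. ∎

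The next argument removes the dependence on $N$ by comparing different values of $s$. The idea of using a kernel and its adjoint together to derive an entropy inequality from couplings appears in [1, 2], under a $W_\infty$ hypothesis.

*Proof of Theorem 3.2.* The function $F_s$ is nondecreasing in $s$, and $F_s\le H(\cdot|\mu)$. Since $\omega_s(x,z)\le\omega_{2s}(x,y)+\omega_{2s}(y,z)$, gluing gives
$$F_s(\nu)\le\mathcal T_{2s}(\nu,\nu')+F_{2s}(\nu').\tag{4.10}$$
Choose $m\ge1$ and $s_0>0$, depending only on $\Lambda$, such that
$$B(\theta^m+s_0)\le2^{-105}.$$
For $R\in\{P,P^*\}$ and a law $\gamma$, write
$$J=H(\gamma|\gamma_0\otimes R^m),\qquad h_0=H(\gamma_0|\mu),\qquad h_1=H(\gamma_1|\mu),$$
and
$$h=H(\gamma|\mu\otimes R^m)=h_0+J.$$

Fix $\zeta>0$. For $s\le s_0$, let $\lambda(s)$ be the least number $\lambda\ge1/4$ such that
$$F_s(\gamma_1)\le J+\lambda\,(h+\zeta)\tag{4.11}$$
for both choices of $R$ and all $\gamma$ with $h<\infty$. Since $F_s(\gamma_1)\le h_1\le h$, we have $\lambda(s)\le1$. The function $\lambda$ is nondecreasing. By Lemma 4.3, it equals $1/4$ for all sufficiently small $s$.

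In Steps 1 and 2, let $s\le s_0/2$ and $s'=2^{-16}s$.

*Step 1: comparison with the scale $2s$.* Suppose that $J$ and $F_{s'}(\gamma_0)$ are finite. Choose $\nu$ attaining $F_{s'}(\gamma_0)$, and put $T=\mathcal T_{s'}(\gamma_0,\nu)$. We have $\mathcal T_{2s}\le2^{102}\mathcal T_{s'}$. So Lemma 4.2, at scale $2s$, provides $\gamma'$ with $\gamma_0'=\nu$ and
$$J'+\mathcal T_{2s}(\gamma_1,\gamma_1')\le(1+2Bs)J+T/8,\qquad J'=H(\gamma'|\nu\otimes R^m).$$
Apply (4.10), and then (4.11) to $\gamma'$. With $\lambda=\lambda(2s)$,
$$\begin{aligned}F_s(\gamma_1)&\le\mathcal T_{2s}(\gamma_1,\gamma_1')+J'+\lambda\big(J'+H(\nu|\mu)+\zeta\big)\\&\le(1+\lambda)\big((1+2Bs)J+T/8\big)+\lambda\big(H(\nu|\mu)+\zeta\big).\end{aligned}$$
Since $(1+\lambda)/8\le1/4\le\lambda$, we get
$$F_s(\gamma_1)\le\big(1+\lambda(2s)+4Bs\big)J+\lambda(2s)\big(F_{s'}(\gamma_0)+\zeta\big).\tag{4.12}$$
When $h<\infty$, put $\Delta=h_0-F_{s'}(\gamma_0)\ge0$. Then (4.12) implies
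$$F_s(\gamma_1)-J\le\big(\lambda(2s)+4Bs\big)(h+\zeta)-\Delta/4.\tag{4.13}$$

*Step 2: comparison with the scale $s'$.* Let $h<\infty$. Exchanging the coordinates of $\gamma$, and exchanging $P$ with $P^*$, preserves $h$. Applied to the reversed law, (4.11) reads
$$F_{s'}(\gamma_0)\le h-h_1+\lambda(s')(h+\zeta).$$
Hence
$$F_s(\gamma_1)-J\le h_1-h+h_0\le\lambda(s')(h+\zeta)+\Delta.\tag{4.14}$$

*Step 3: summation over the scales.* Add four times (4.13) to (4.14). The term $\Delta$ cancels, and the minimality of $\lambda(s)$ gives
$$5\lambda(s)\le4\lambda(2s)+\lambda(2^{-16}s)+16Bs.$$
Put $x_k=\lambda(2^{-k}s_0)-1/4$. This sequence is nonincreasing, takes values in $[0,3/4]$, and is eventually zero. As $16Bs_0\le1$,
$$x_k-x_{k+16}\le4(x_{k-1}-x_k)+2^{-k},\qquad k\ge1.$$
Summing over $k$ gives
$$16x_{16}\le x_1+\dots+x_{16}\le4x_0+1\le4 .$$
Thus $\lambda(2^{-16}s_0)\le1/2$, whatever the values of $\zeta$ and $B_\mu$.

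Finally take $s=2^{-17}s_0$. If the right side of (3.1) is finite, then (4.12) applies and gives
$$F_s(\gamma_1)\le2J+\tfrac12\big(F_s(\gamma_0)+\zeta\big).$$
Neither $s$ nor $m$ depends on $\zeta$, so we may let $\zeta\to0$. ∎

### 4.3 Proofs of Theorem 3.1 and Corollary 3.3

Fix $s$ and $m$ as in the preceding proof, and write $F=F_s$.

*Proof of Theorem 3.1(a).* For a law $\eta$ on $E^N$ with one-site conditional laws $\eta_i$, put
$$S_i(\eta)=\int H\big(\eta_i(\cdot|x)\,\big|\,\mu_i(\cdot|x)\big)\,\eta(dx),\qquad S(\eta)=\sum_iS_i(\eta).$$
Run $m$ sweeps of the Gibbs sampler of $\eta$, started from $\eta$. Every intermediate configuration has law $\eta$. By the chain rule, the law $\gamma$ of the two endpoints satisfies $H(\gamma|\eta\otimes P^m)\le mS(\eta)$. Thus (3.1) gives
$$F(\eta)\le4mS(\eta)\qquad\text{whenever }H(\eta|\mu)<\infty.\tag{4.15}$$

To use (4.15), we first regularize by one minimizing step in the sense of Jordan, Kinderlehrer and Otto [7]. This plays the role of the restriction to semiconvex functions in the characterization of $T_2$ by Gozlan, Roberto and Samson [6].

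Let $h=H(\nu|\mu)<\infty$ and $t=1/(256m)$. Let $\eta$ minimize $tW_2^2(\nu,\eta)+H(\eta|\mu)$. Comparison with $\nu$ shows that the minimum is at most $h$. Let $(X,Y)$ be an optimal coupling of $\nu$ and $\eta$, and put $w_i^2=\mathbb E\,d^2(X^i,Y^i)$.

Fix $i$. Conditionally on the other coordinates of $Y$, move $Y^i$ by a $W_2$-optimal plan from $\eta_i(\cdot|Y)$ to $\mu_i(\cdot|Y)$. This lowers the entropy by exactly $S_i=S_i(\eta)<\infty$. By (T), the mean square displacement is at most $S_i$. The minimality of $\eta$ implies
$$S_i\le t\big((w_i+\sqrt{S_i})^2-w_i^2\big),$$
and so $S_i\le16t^2w_i^2$. Summing over $i$,
$$S(\eta)\le16t^2W_2^2(\nu,\eta)\le16th .$$
By (4.15), $F(\eta)\le h/4$. A law $\nu'$ attaining $F(\eta)$ therefore satisfies
$$H(\nu'|\mu)\le h/4,\qquad W_2(\nu,\nu')\le W_2(\nu,\eta)+W_2(\eta,\nu')\le(16\sqrt m+s^{-3})\sqrt h .$$

Iterate the passage from $\nu$ to $\nu'$. The iterates converge to $\mu$ in total variation, by Pinsker's inequality. The triangle inequality and lower semicontinuity give
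$$W_2(\nu,\mu)\le2(16\sqrt m+s^{-3})\sqrt{H(\nu|\mu)}.\qquad∎$$

*Proof of Theorem 3.1(b) and (c).* Part (a) and the triangle inequality show that
$$W_2^2(\nu,\mu)\le AF(\nu)\quad\text{for every }\nu.\tag{4.16}$$
Let $\mathbb Q$ be a law for $(Z_0,\dots,Z_n)$ with marginals $\nu_k$, and put
$$J_l=\mathbb E_{\mathbb Q}\,H\big(\mathbb Q(Z_l\in\cdot\,|Z_0,\dots,Z_{l-1})\,\big|\,P(Z_{l-1},\cdot)\big).$$
For $j\le k$, the entropy of the law of $(Z_j,Z_k)$ relative to $\nu_j\otimes P^{k-j}$ is at most $J_{j+1}+\dots+J_k$. This follows from the chain rule and convexity.

Let $F_*$ be the maximum of $F(\nu_j)$ over $0\le j\le\min(m-1,n)$. Iterating (3.1) gives
$$F(\nu_k)\le2^{-\lfloor k/m\rfloor}F_*+u_k,\qquad u_k=2\sum_{l=1}^k2^{-\lfloor(k-l)/m\rfloor}J_l,\tag{4.17}$$
and $\sum_ku_k\le4m\sum_lJ_l$.

For (b), both $F_*$ and $\sum_lJ_l$ are at most $H(\mathbb Q|\mathbb P_\mu)$. Hence $\sum_kF(\nu_k)\le6mH(\mathbb Q|\mathbb P_\mu)$, and (4.16) concludes.

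For (c), suppose that $h=H(\mathbb Q|\mathbb P_x)$ is finite. Then $\nu_0=\delta_x$ and $\sum_lJ_l=h$. Apply Lemma 4.2 to the law of $(Z_0,Z_j)$, with $\nu=\mu$. Since $H(\gamma_1'|\mu)\le H(\gamma'|\mu\otimes P^j)$, we obtain
$$F_*\le2h+2B\,\mathcal T_s(\delta_x,\mu)\le2h+2B\Big(N+2\int d_{l_2}^2(x,y)\,\mu(dy)\Big).$$
By (4.16), (4.17) and the Cauchy–Schwarz inequality,
$$\sum_{k=1}^n\big(\nu_k(f)-\mu(f)\big)\le\alpha\sum_{k=1}^nW_2(\nu_k,\mu)\le A\alpha\big(\sqrt{F_*}+\sqrt{nh}\big)\le M_x+\alpha\sqrt{Knh},$$
provided that $K=K(\Lambda)$ is large enough.

If the event in (c) has positive probability, let $\mathbb Q$ be $\mathbb P_x$ conditioned on it. That probability is then $e^{-h}$, and the left side above is at least $M_x+nt$. Hence $h\ge nt^2/(K\alpha^2)$, which is (c) for $c=1/2$. ∎

*Proof of Corollary 3.3.* Take $N=2$ and $\mu=\beta\otimes R$. By reversibility, both conditional laws are given by $R$. So (T) holds, and (D) holds with $\Lambda=1/(1-r)$. Theorem 3.1(a) gives $\mu\in T_2(Kc)$, and this inequality passes to the marginal $\beta$. ∎

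### 4.4 Proof of Proposition 3.4

We use an elementary criterion. Suppose that the quantile function of a law $p$ on $\mathbb R$ is $L$-Lipschitz and has range of length at most $\Delta$. Then
$$p\in T_2(L\Delta/4).\tag{4.18}$$
Indeed, let $q\ll p$, and let $v$ be the uniform distance between the two distribution functions. The quantile functions differ by at most $Lv$ pointwise, and by at most $\Delta v$ in $L^1$. By Pinsker's inequality, $W_2^2(q,p)\le L\Delta v^2\le L\Delta H(q|p)/2$.

*(a)* Let $\phi\ne0$ be smooth and compactly supported in $(0,1)$, with $|\phi'|\le1/2$. For $\epsilon,b\in(0,1)$, consider on $[0,1]^2$ the symmetric density
$$p(x,y)=1+\epsilon\phi'(x/b)\phi'(y/b^2)+\epsilon\phi'(x/b^2)\phi'(y/b).$$
Its marginals are uniform and $1/2\le p\le3/2$. So (4.18) gives (T) with $c=1/2$. The conditional distribution function $\Psi(x|y)$ satisfies
$$\partial_y\Psi=\epsilon b^{-1}\phi(x/b)\phi''(y/b^2)+\epsilon b\,\phi(x/b^2)\phi''(y/b).$$
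The one-dimensional formulas for $W_1$ and $W_2$ give
$$c^{(1)}_{12}\le\sup_y\int|\partial_y\Psi|\,dx,\qquad c^{(2)}_{12}\ge\sup_y\Big(\int\frac{(\partial_y\Psi)^2}{p}\,dx\Big)^{1/2}.$$
The first bound is $O(\epsilon)$, uniformly in $b$. The second is of order $\epsilon b^{-1/2}$ as $b\to0$. Choose $\epsilon$ small, and then $b$ small.

*(b)* That $W_1$-contraction alone does not control entropy was shown for finite chains by Münch [11]. Here we use a continuous example. For $b\ge4$ and $L\ge2$, let $(U,V)$ have density proportional to
$$\exp\big(-b(u+v)-(u-v)^2/2\big)\quad\text{on }[-L,0]^2,$$
and let $\mu$ be the law of $(e^U,e^V)$.

Given $V=v$, the law of $U$ is $\mathcal N(v-b,1)$ conditioned on $[-L,0]$. It satisfies the stated logarithmic Sobolev inequality by the Bakry–Émery criterion. So does its image under $u\mapsto e^u$, which is $1$-Lipschitz on $[-L,0]$.

These conditional laws increase stochastically with $v$. Hence
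$$c^{(1)}_{12}=c^{(1)}_{21}=\sup_ve^{-v}\operatorname{Cov}(e^U,U\,|\,V=v).$$
We bound the covariance in two ranges of $v$.

- If $v+L\le b/2$, then $U+L$ is stochastically dominated by an exponential variable of rate $b/2$. The covariance is at most $\mathbb E[e^U(U+L)|V=v]=O(e^{-L}/b)$.
- If $v+L>b/2$, then $U$ is stochastically dominated by $v-b/2+|\xi|$, with $\xi$ standard normal. Its conditional variance is at most $1$, so the covariance is $O(e^{v-b/2})$.

Thus $c_{12}^{(1)}=O(1/b)$ uniformly in $L$. Fix $b$ so that this coefficient is at most $r$.

The density of $U$ is comparable to $e^{-2b(u+L)}$, with constants depending only on $b$. Let $f(x)=(x^1-1/2)_+^2$. Then $\mu(f^2)$, $\mu(|\nabla f|^2)$ and $\mu(f\ne0)$ are all of order $e^{-2bL}$. By Jensen's inequality,
$$\operatorname{Ent}_\mu(f^2)\ge\mu(f^2)\log\frac1{\mu(f\ne0)}.$$
So the logarithmic Sobolev constant of $\mu$ tends to infinity with $L$.

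*(c)* For small $b>0$ put
$$\Phi(x,u)=\min\Big(b,\ \frac1b\Big(u+\frac rb\big(x-\tfrac12\big)\Big)_+\Big).$$
Let $U,U'$ be independent and uniform on $[0,1]$. Let $R((x,y),\cdot)$ be the law of $(U',\Phi(x,U))$.

By (4.18), both factors of this law lie in $T_2(1/4)$. So does their product, by tensorization [5]. Since $\partial_x\Phi=(r/b)\partial_u\Phi\ge0$ and $\int_0^1\partial_u\Phi\,du\le b$, we have
$$\mathbb E|\Phi(x,U)-\Phi(x',U)|\le r|x-x'|.$$
Thus (3.2) holds.

The invariant law is the product of the uniform law and the law $p$ of $\Phi(U',U)$. As $b\to0$, the atoms of $p$ at $0$ and at $b$ both have mass tending to $1/2$. The interval $(0,b)$ has mass at most $\epsilon=b^3/r$.

Let $q$ be obtained from $p$ by moving mass $2\epsilon$ from $0$ to $b$. Then $H(q|p)=O(\epsilon^2)$. Every coupling of $p$ and $q$ sends mass at least $\epsilon$ from $0$ to $b$, so $W_2^2(q,p)\ge b^2\epsilon$. The ratio $W_2^2/H$ is therefore at least a constant times $r/b$. It exceeds $2M$ when $b$ is small. ∎
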